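# When can observational data rule out every back-door adjustment set?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entner, Hoyer and Spirtes (2013) gave two independence rules for selecting covariates when the causal graph is unknown, and a test that rejects certain adjustment sets. We ask whether the data can reject *all* adjustment sets when neither rule applies. We assume an acyclic model with latent variables, no selection bias, pre-treatment covariates, finite-valued observed variables, and faithfulness on the observed variables. Independence relations never suffice, even if one knows which covariates are exogenous and which cause the treatment or the outcome. The full distribution sometimes does. When the set of covariates that cause the treatment or the outcome is known, a rule with four (in)dependence conditions determines exactly which independence patterns admit such a refutation. We also give an explicit inequality whose violation excludes all adjustment sets. Without background knowledge, a refutation is possible with three covariates and impossible with two.

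## 1 INTRODUCTION

Most observational studies of a treatment $x$ and an outcome $y$ assume that confounding can be removed by adjusting for some of the measured covariates. Several selection methods start from this assumption. For example, VanderWeele and Shpitser (2011) showed that if any set of pre-treatment covariates is admissible, then so is the set of those that cause $x$ or $y$.

Entner et al. (2013) pointed out that such methods do not notice when no admissible set exists. Their own procedure certifies an admissible set, or certifies that there is no effect, or answers '?'. The last answer covers two different situations: adjustment may be valid but unverifiable, or every adjustment set may be invalid. They raised the problem of using knowledge about causes or exogenous variables, and showed that an exogenous covariate can exclude particular sets (their Theorem 4).

We determine how far such exclusions can go. After the answer '?', no argument based on independence relations can exclude every set. Inequalities among the observed probabilities can, and given the knowledge required by VanderWeele and Shpitser we characterize exactly when. We also construct an example in which no background knowledge is needed, and show that it has the smallest possible number of covariates.

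## 2 MODEL AND PROBLEM SETUP

The observed variables are $\mathcal O=\mathcal W\cup\{x,y\}$, where $\mathcal W$ is the set of covariates. Each takes finitely many values. They are generated, without selection bias, by a directed acyclic graph (DAG) that may contain any number of latent variables with arbitrary state spaces.

We use the canonical form of Evans (2016). The latent variables are independent roots, called *sources*, and a source is identified with its set of children. Each observed variable has at least one source and is a function of its sources and observed parents. Passing to this form preserves the observed distributions and the latent projection, and hence ancestry, d-separation and the back-door criterion among observed variables. There are finitely many such graphs on $\mathcal O$.

We write $\mathcal M(G)$ for the set of finite-valued distributions that $G$ can generate, ignoring states of probability zero. The *pattern* of $G$ is its set of d-separations among observed variables.

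A graph is *proper* if $y$ has no children and $x$ has no child other than possibly $y$. This is the ordering assumption of Entner et al. The *cause set* $\mathcal C$ consists of the covariates that are ancestors of $x$ or $y$. A set $\mathcal Z\subseteq\mathcal W$ is *admissible* if it d-separates $x$ and $y$ once the edge $x\to y$ is removed (Pearl, 2009). A covariate is *exogenous* if it has no observed parent and shares no source.

**Definition 1.** *An* explanation *of a distribution $P$ is a proper graph $G$ with $P\in\mathcal M(G)$ whose pattern equals the set of conditional independencies of $P$.*

Thus we require faithfulness on the observed variables only, whereas Entner et al. require it on the latent variables too. Our refutations hold under either requirement. The explanations constructed in Theorems 3 and 5(b) are only claimed to meet ours.

The rules of Entner et al. are the following, with $w\in\mathcal W$ and $\mathcal Z\subseteq\mathcal W$.

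- **R1:** If $w\not\perp y\mid\mathcal Z$ and $w\perp y\mid\mathcal Z\cup\{x\}$, then $x$ causes $y$ and $\mathcal Z$ is admissible.
- **R2:** If $x\perp y\mid\mathcal Z$, or if $w\not\perp x\mid\mathcal Z$ and $w\perp y\mid\mathcal Z$, then $x$ does not cause $y$.

Either rule settles our question. Under R1 an admissible set exists, and under R2 one exists exactly when some set makes $x$ and $y$ independent. We therefore study *undecided* patterns, meaning patterns of proper graphs to which neither rule applies. The problem is to determine when a distribution with an undecided pattern has explanations, but none with an admissible set.

## 3 INFERENCE RULE

We first record a limit on independence-based reasoning, which follows easily from the theory of ancestral graphs. All proofs are in the Appendix.

**Theorem 1.** *For every proper graph with an undecided pattern, there is a proper graph with the same pattern and the same cause set $\mathcal C$ in which $\mathcal C$ is admissible and all exogenous covariates remain exogenous.*

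A refutation must therefore use more than the pattern. Nevertheless, the pattern and $\mathcal C$ determine whether a refutation is possible.

**R3:** There exist distinct $a,a'\in\mathcal W\cup\{x\}$ and $s\in\mathcal C\cup\{x\}$, and a set $\mathcal Z\subseteq(\mathcal W\cup\{x\})\setminus\{a,a',s\}$, such that

(i) $a\perp a'\mid\mathcal Z$,

(ii) $a\not\perp a'\mid\mathcal Z\cup\{s\}$,

(iii) $s=x$, or $s\not\perp x\mid\mathcal C\setminus\{s\}$, and

(iv) $b\not\perp x\mid\mathcal C$ for some covariate $b\in(\{a,a'\}\cup\mathcal Z)\setminus\mathcal C$.

For intuition, consider a covariate $b$ that causes neither $x$ nor $y$ but is associated with both, given $\mathcal C$. It may be a proxy of a hidden confounder. It may also be a harmless collider, as in $x\leftarrow u_1\to b\leftarrow u_2\to y$. The second structure can imitate the first if $b$ is able to recompute $x$: then $b$ and $y$ use $u_2$ to draw a substitute confounder from its posterior distribution.

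Condition (iv) detects such a proxy. Condition (iii) says that $s$ is one of the variables on which the posterior depends. Conditions (i) and (ii) show that $b$ cannot be given access to $s$ without destroying an observed independence. The next two theorems say that this obstacle can always be exposed, and that it is the only one.

**Theorem 2.** *Let $I$ be the undecided pattern of a proper graph with cause set $\mathcal C$, and suppose R3 holds. Then there are a proper graph with pattern $I$ and cause set $\mathcal C$, finite state spaces, and a nonempty open set of parameters with the following property. Almost all of these parameters are faithful, and their observed distributions have no explanation with cause set $\mathcal C$ and an admissible set.*

*If R3 holds for every cause set compatible with $I$, the conclusion holds for explanations with any cause set, with a generating graph whose cause set is one of these.*

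**Theorem 3.** *Suppose $P$ has an undecided pattern and an explanation with cause set $\mathcal C$, and R3 fails. Then $P$ has an explanation with cause set $\mathcal C$ in which $\mathcal C$ is admissible.*

R3 does not itself establish confounding. It identifies the patterns for which confounding can leave a trace in the distribution.

## 4 PRACTICAL TEST

Theorem 2 is an existence result. The following inequality gives an explicit test in a basic case. We code $y$ by real numbers.

**Theorem 4.** *Suppose $P$ has an explanation with cause set $\mathcal C$ and an admissible set. Let $b\in\mathcal W\setminus\mathcal C$ and $w\in\mathcal W\setminus\{b\}$, put $\mathcal Z=\mathcal C\setminus\{w\}$, and suppose $w\perp b\mid\mathcal Z$. Let $\mu=E[y\mid x,\mathcal C]$. Then*

$$E\big[h(w,\mathcal Z)\,\varphi(\mu)\big]\;\le\;E\big|y-g(b,\mathcal Z)\big| \tag{1}$$

*for every function $g$, every 1-Lipschitz function $\varphi$, and every $h$ with $|h|\le1$ and $E[h\mid\mathcal Z]=0$.*

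In words, if a non-cause $b$ that is independent of $w$ predicts the outcome well, then the distribution of the fitted outcome regression cannot vary much with $w$. For instance, $b$ might be a baseline measurement of the outcome and $w$ an assignment policy.

The covariate $w$ need not be an instrument, since it may affect $y$ directly. For fixed $g,h,\varphi$, both sides of (1) are continuous in the cell probabilities and can be estimated consistently.

## 5 RELATED WORK

The closest result is Theorem 4 of Entner et al. (2013). By our Theorem 1, neither it nor any other independence rule using the same knowledge can reject all sets for an undecided pattern. Later work on their rules relaxes faithfulness (Silva and Evans, 2016), localizes the search (Li et al., 2024), or allows cycles (Garcez Vicente et al., 2026). Bhattacharya and Nabi (2022) certify front-door assumptions through a Verma constraint, under a stronger form of faithfulness.

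Other tests of unconfoundedness assume a valid instrument (de Luna and Johansson, 2014), mechanisms that vary independently across environments (Karlsson and Krijthe, 2023), or a negative control with the same confounders as the outcome (Lipsitch et al., 2010). Our $b$ resembles a negative control, but we make no assumption that it shares the outcome's confounders.

It is well known that latent-variable graphs imply inequalities (Bell, 1964; Pearl, 1995). There are methods for deriving them from a given graph (Evans, 2012; Wolfe et al., 2019; Sachs et al., 2026), and Ansanelli et al. (2025) compare the models of small graphs. We must exclude all graphs with a given pattern that permit adjustment, using a single distribution. We know of no earlier characterization of when this is possible.

Our proofs borrow three ideas. Exchanging source values between configurations is the method of Fraser (2020). Using perfect agreement to locate the origin of a random bit follows Fritz (2012) and Steudel and Ay (2015). Replacing an edge by edges from the parents of its tail appears in the completeness proof of Entner et al.

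## 6 AN EXAMPLE WITHOUT BACKGROUND KNOWLEDGE

Let $G_3$ have covariates $w,b,d$, one latent variable $u$, and the edges

$$w\to x,\quad w\to y,\quad x\to y,\quad u\to x,\quad u\to y,\quad u\to b,\quad d\to b.$$

It has a causal effect and no admissible set, so its pattern is undecided.

In a faithful distribution, $d\perp\{x,y\}$ and $d\not\perp b$. Hence neither $b$ nor $d$ is an ancestor of $x$ or $y$ in any explanation, and the cause set is $\{w\}$ or $\emptyset$. Since $w\perp b$, Theorem 4 applies to both candidates with $\mathcal Z=\emptyset$.

Now let $w,u,d$ be independent fair bits. Set $x=wu$ and $y=u$, and let $b$ be $u$ flipped with probability $\eta$. Take $h=2w-1$ and $g=b$.

| Cause set | $\mu$ | $\varphi(t)$ | Left side of (1) | Right side |
|---|---|---|---|---|
| $\{w\}$ | $1/2$ if $w=0$; $x$ if $w=1$ | $\lvert t-1/2\rvert$ | $1/4$ | $\eta$ |
| $\emptyset$ | $1/3$ if $x=0$; $1$ if $x=1$ | $t$ | $1/6$ | $\eta$ |

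Both inequalities fail when $\eta<1/6$. These particular parameters are unfaithful, but the violations are strict and persist at nearby faithful ones.

**Theorem 5.** *(a) With all variables binary, $G_3$ has a nonempty open set of parameters, almost all faithful, whose faithful members give distributions that have no explanation with an admissible set.*

*(b) If $|\mathcal W|\le2$, every distribution that has an explanation and an undecided pattern has an explanation with an admissible set.*

## 7 CONCLUSIONS

Under the assumptions of Section 2, the existence of an admissible set can have testable consequences even when the independence rules are silent. If the cause set is known, R3 describes exactly when it does. If the cause set is unknown, three covariates are necessary and sufficient for an example.

What is refuted is the graphical back-door condition; we do not bound the numerical bias of an adjusted estimate. The state spaces in Theorem 2 depend on the pattern, and we do not know whether binary variables always suffice. For an unknown cause set, Theorem 2 gives a sufficient condition, and an exact characterization remains open.

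## APPENDIX: PROOFS

### Preliminaries

The symbols $\mathrm{pa}$, $\mathrm{An}$ and $\mathrm{De}$ denote observed parents, ancestors and descendants. Each observed variable is its own ancestor and descendant. We write $a\leftrightarrow a'$ if $a$ and $a'$ share a source.

A set $A\subseteq\mathcal O$ is *ancestral* if $\mathrm{An}(A)=A$. Its *districts* are its connected components under $\leftrightarrow$. For a district $\Delta$ put $\bar\Delta=\Delta\cup\mathrm{pa}(\Delta)$. Let $m(A)$ be the undirected graph on $A$ obtained by making every $\bar\Delta$ a clique. Equivalently, two vertices are adjacent in $m(A)$ if they are joined by a *collider path* in $A$, that is, a path of $\to$ and $\leftrightarrow$ edges whose interior vertices are all colliders.

We use five standard facts.

**(F1)** $a\perp a'\mid\mathcal Z$ holds in a graph if and only if $\mathcal Z$ separates $a$ from $a'$ in $m(\mathrm{An}(\{a,a'\}\cup\mathcal Z))$ (Richardson, 2003).

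**(F2)** Two vertices are d-connected given $\mathcal Z$ if and only if they are joined by an *open walk*, whose colliders are in $\mathcal Z$ and whose non-colliders are not (Shachter, 1998). Sets are separated when all their pairs are, and $a\perp\{a',t\}\mid\mathcal Z$ implies $a\perp a'\mid\mathcal Z\cup\{t\}$. If $t$ is childless, cutting and joining walks at $t$ gives

$$a\perp a'\mid\mathcal Z\cup\{t\}\iff a\perp\{a',t\}\mid\mathcal Z\ \text{ or }\ a'\perp\{a,t\}\mid\mathcal Z. \tag{2}$$

So when $y$ is childless, the pattern is determined by the statements not involving $y$ and those of the form $v\perp y\mid\mathcal Z$.

**(F3)** For fixed observed state spaces, the sources can be taken to have bounded finite cardinality, so $\mathcal M(G)$ is compact (Rosset et al., 2018). This follows by applying Carathéodory's theorem to one source at a time. After discarding null values, every combination of source values has positive probability. We call such a combination a *world*.

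**(F4)** In a discrete Bayesian network whose variables each have at least two states, almost all parameters are faithful (Meek, 1995).

For the last fact, and throughout the proofs, $T=\mathcal C\cup\{x\}$ is an ancestral set and $S$ is the district of $x$ in $T$. We write $R$ for the sources with a child in $S$, and $R'$ for the other sources.

**(F5)** Variables in $S$ use only sources in $R$, and variables in $T\setminus S$ use only sources in $R'$. Hence the event $T=t$ is the intersection of an event for $R$, depending only on $t_{\bar S}$, and an event for $R'$. In particular $R\perp R'\mid T$, and the law of $R$ given $T$ depends only on $\bar S$.

Call a graph *unconfounded* if $y$ has no source in $R$. Applying (F1) without the edge $x\to y$ shows that, for a proper graph, three statements are equivalent: it is unconfounded; $\mathcal C$ is admissible; some set is admissible.

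We will need graphs in which $x$ has children among the covariates. A graph is *relaxed* if $y$ is childless, $x\to y$ is present, and no other child of $x$ is an ancestor of $y$. In a relaxed graph, put

$$N=\{b\in\mathcal W\setminus\mathcal C:\ b\leftrightarrow s\text{ for some }s\in S\}.$$

Fix an undecided pattern $I$.

**Lemma 1.** *(a) In $I$, $v\perp y\mid\mathcal Z$ implies $v\ne x$ and $v\perp\{x,y\}\mid\mathcal Z\setminus\{x\}$.*

*(b) Adding $x\to y$ to a proper graph with pattern $I$ preserves its pattern and cause set.*

*(c) For every relaxed $G$ with pattern $I$ there is a proper $G'$ with pattern $I$ and the same cause set such that $\mathcal M(G)\subseteq\mathcal M(G')$. If $G$ is unconfounded, so is $G'$.*

*(d) Let $G$ be relaxed with pattern $I$, and form $G^+$ by adding the source $K\cup\{y\}$ for every $K\in R$. Then $G^+$ has pattern $I$.*

*Proof.* (a) Since R2 fails, $v\ne x$. Since R1 fails, $x$ can be removed from $\mathcal Z$. The failure of R2 then gives $v\perp x\mid\mathcal Z\setminus\{x\}$.

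(b) A new open walk from $v$ to $y$ ends in $x\to y$. So $x\notin\mathcal Z$, and either $v=x$ or $v\not\perp x\mid\mathcal Z$. By (a), $v$ and $y$ were already d-connected.

(c) For each child $b\ne y$ of $x$, delete $x\to b$ and make $b$ a child of all sources and observed parents of $x$. Each such $b$ can recompute $x$, so $\mathcal M(G)\subseteq\mathcal M(G')$. The set $T$ and the subgraph on $T\cup\{y\}$ are unchanged. By (F4), $G'$ has no separation outside $I$.

Conversely, take $a\perp a'\mid\mathcal Z$ in $I$, where by (F2) we may assume $y\notin\mathcal Z$. If $x\notin\mathcal Z$, replacing each new edge $p\to b$ by $p\to x\to b$ turns open walks of $G'$ into open walks of $G$. So the separation holds in $G'$.

If $x\in\mathcal Z$, then $I$ contains $a\perp\{a',x\}\mid\mathcal Z\setminus\{x\}$, possibly after exchanging $a$ and $a'$. This follows from (a) if one endpoint is $y$. Otherwise it follows from (2), applied to a proper graph with pattern $I$ after deleting $y$. The stronger statement holds in $G'$ by the previous case, and it implies the required one.

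(d) It suffices to check statements $v\perp y\mid\mathcal Z$. Let $A=\mathrm{An}(\{v,y\}\cup\mathcal Z)$, which contains $T$. The only change in $m(A)$ is that the cliques of the districts of $x$ and $y$ merge. By (a), the component of $v$ in $m(A)$ with $\mathcal Z\setminus\{x\}$ deleted contains neither $x$ nor $y$. It therefore meets neither clique, and the separation survives. □

### Proof of Theorem 1

Add $x\to y$ by Lemma 1(b). Form the maximal ancestral graph on $\mathcal O$, and replace each of its bidirected edges by a source. This preserves the pattern and ancestry, and no variable then shares a source with another of its ancestors (Richardson and Spirtes, 2002). So the result is proper and unconfounded.

Let $w$ be exogenous and adjacent to $v$ in the ancestral graph. In the original graph they are joined by a collider path in $\mathrm{An}(\{w,v\})$, whose first edge points out of $w$. Hence $w\in\mathrm{An}(v)$, and the edge in the ancestral graph is $w\to v$. □

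### The graphical meaning of R3

Start from a proper graph with pattern $I$ that contains $x\to y$. Apply the following steps until neither adds anything.

- **(E1)** Add a source $K$ such that, for every ancestral $A$, the set $K\cap A$ already lies within one district of $A$.
- **(E2)** Add an edge $s\to b$, where $s\in S$, $b\in N$ and $s\leftrightarrow b$, if this preserves the pattern.

Call the result *full*. It is relaxed, and its model contains the original one. It has the same pattern and cause set, and it is unconfounded if the original graph was. Every child of $x$ other than $y$ lies in $N$.

Step (E1) has two consequences in a full graph.

- **(P1)** If $a$ and $a'$ are joined by a bidirected path whose interior lies in $\mathrm{An}(\{a,a'\})$, then $a\leftrightarrow a'$.
- **(P2)** If two sources $K_1,K_2$ have the same descendants, then $K_1\cup K_2$ is a source.

For (P2), an ancestral set that meets $K_1\cup K_2$ contains an ancestrally minimal element of the common descendant set, and that element belongs to both sources.

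Call a full graph *closed* if $S\subseteq\mathrm{An}(b)$ for every $b\in N$.

**Lemma 2.** *A full graph is closed if and only if R3 fails. If it is not closed, it contains $s\in S$ and $b\in N$ with $s\leftrightarrow b$, and a path avoiding $b$ and $y$ of the form*

$$c\ \ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_k\leftrightarrow p_1\to\cdots\to p_\ell=s,\qquad k\ge0,\ \ell\ge1. \tag{3}$$

*The first edge is $\to$ or $\leftrightarrow$, and it ends at $p_1$ when $k=0$. Moreover:*

1. *None of $c,v_1,\dots,v_k$ shares a source with $b$.*
2. *Every $v_i$ is a parent of $b$, and $c$ is not.*
3. *No $p_j$ is a parent of $b$, of $c$, or of any $v_i$.*
4. *If $b\to c$, then $k=0$.*

*Proof.* **A closed graph violates R3.** Suppose R3 holds. By (iv), there is a walk from $x$ to $b$ that is open given $\mathcal C$ and does not revisit $x$. Let $b_0$ be its first observed vertex outside $T$. All observed vertices between $x$ and $b_0$ are colliders in $\mathcal C$. Thus $b_0$ is a child of $x$ or is reached by a bidirected path through $S$. In both cases $b_0\in N$.

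The walk enters $b_0$ through an arrowhead, and no descendant of $b_0$ is in $\mathcal C$. So the rest of the walk is directed towards $b$. Closedness now gives $\bar S\subseteq\mathrm{An}(b)$.

Since $x$ has no child in $T$, condition (iii) and (F1) give $s\in\bar S$. Hence $s\in\mathrm{An}(\{a,a'\}\cup\mathcal Z)$. By (F1), adding $s$ to $\mathcal Z$ preserves (i), which contradicts (ii).

**A graph that is not closed satisfies R3.** Choose $b\in N$ with $S\not\subseteq\mathrm{An}(b)$. Follow a bidirected path from $b$ through $S$ to its first vertex $s\notin\mathrm{An}(b)$. By (P1), $s\leftrightarrow b$. Since (E2) does not apply, adding $s\to b$ destroys some separation $a\perp a'\mid\mathcal Z$.

Put $A=\mathrm{An}(\{a,a'\}\cup\mathcal Z)$. If $b\notin A$ or $s\in A$, the new edge changes neither $A$ nor $m(A)$. Therefore $b\in A$ and $s\notin A$, and in particular $y\notin A$.

A new open walk from $a$ to $a'$ passes through $s$. Take its segments from each endpoint to the nearest occurrence of $s$, and replace the new edge, if used, by $s\leftrightarrow b$. Both segments are now open walks of the original graph. By (i), their concatenation must have a collider at $s$, which gives (ii).

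Condition (iii) holds because $s\in S$. Finally, $b$ has a descendant $b'$ in $\{a,a'\}\cup\mathcal Z$, and $b'\notin T$. The path $x\leftrightarrow\cdots\leftrightarrow s\leftrightarrow b\to\cdots\to b'$ is open given $\mathcal C$, which gives (iv).

**Construction of (3).** Keep this notation and put $B=\mathrm{An}(s)\setminus A$. After adding $s\to b$, the ancestral set in (F1) is $A\cup B$. The new edge does not change $m(A\cup B)$, because $s\leftrightarrow b$. So $a$ and $a'$ are joined by a path avoiding $\mathcal Z$ in $m(A\cup B)$, but by none in $m(A)$.

Call $c\in A$ a *boundary vertex* if a collider path with interior in $A$ leads from $c$ to $B$. On the path from $a$ to $a'$, the first edge outside $m(A)$ starts at a boundary vertex, and the last such edge ends at one. Let $\Delta$ be the district of $b$ in $A$. If both boundary vertices were in the clique $\bar\Delta$, we could shorten the path to one in $m(A)$. Hence some boundary vertex $c$ lies outside $\bar\Delta$.

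No edge is directed from $B$ into $A$. So the collider path from $c$ has the form shown in (3), and it continues along a directed path in $B$ to $s$. This also gives property 3. No $v_i$ lies in $\Delta$, since otherwise $c\in\bar\Delta$. This gives property 1.

To obtain property 2, restart the path at the last of $c,v_1,\dots,v_k$ that is not a parent of $b$.

If $b\to c$, the first edge is bidirected, since otherwise there would be a directed cycle or a directed path from $b$ to $s\in T$. All $v_i$ are then ancestors of $c$. By (P1) we have $c\leftrightarrow p_1$, and we may take $k=0$. □

### Proof of Theorem 2

We first exclude a single unconfounded graph. We then show that this can be done without losing earlier exclusions.

**Lemma 3.** *If $G$ is full, unconfounded and not closed, then $\mathcal M(G^+)\setminus\mathcal M(G)$ is nonempty.*

*Proof.* Take the path (3) and define $Q$ as follows. The variables $c,v_1,\dots,v_k,b$ are independent fair bits, and $f=c\oplus v_1\oplus\cdots\oplus v_k$. Set

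$$p_1=\cdots=p_{\ell-1}=f,\qquad s=\begin{cases}\ast&\text{if }f=0,\\ b&\text{if }f=1,\end{cases}\qquad y=b.$$

All other observed variables are constant.

To generate $Q$ in $G^+$, let the first edge of (3) carry $c$, and let each later bidirected edge carry a fresh fair bit. Each $v_i$ is the parity of the bits on its two edges, so $p_1$ receives $f$. A source shared by $s,b,y$ supplies $b$.

Suppose $Q\in\mathcal M(G)$, and use worlds as in (F3). Split the sources of $b$ into $r\subseteq R$ and $r'\subseteq R'$. The variable $y$ does not use $r$, the variable $s$ does not use $r'$, and $b$ is a parent of neither. Let $\beta(r,r')$ be the value of $b$ when all $v_i$ are zero. It takes both values.

*Case 1: $b$ is not a parent of $c$.* By properties 1–3, changing $(r,r')$ does not change $c$ or any $v_i$.

Start from a world with $c=0$ and all $v_i=0$, and vary $(r,r')$. The observed parents of $y$ stay fixed, and $y=\beta(r,r')$. So $\beta$ does not depend on $r$.

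Now start from a world with $c=1$ and all $v_i=0$. The observed parents of $s$ stay fixed, and $s=\beta(r,r')$. So $\beta$ does not depend on $r'$ either, a contradiction.

*Case 2: $b\to c$, so $k=0$.* Here $c\notin T$, and the nonconstant members of $T$ are $p_1,\dots,p_\ell$.

Every value of $(r,r')$ occurs in a world with $c=0$. Indeed, take a world with $c=0$ and $b=\beta(r,r')$, and overwrite the sources of $b$. By properties 1 and 3, this does not change $c$.

All worlds with $c=0$ agree on $T$. Take two of them, in which the sources of $b$ have the values $(r,r')$ and $(\tilde r,r')$. Combine $R'$ from the first with $R$ from the second. By (F5), $T$ is unchanged, so $y$ has the same value as in the first world. Thus $\beta(\tilde r,r')=\beta(r,r')$, and $b$ is a function of $R'$.

Finally, combine $R$ from a world with $(c,b)=(1,1)$ and $R'$ from a world with $(c,b)=(1,0)$. The two worlds agree on all members of $T$ other than $s$. Evaluating in topological order, the combined world has $s=1$. But it has $b=0$, which is impossible under $Q$. □

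**Lemma 4.** *Let $G$ be full, $P\in\mathcal M(G)$ and $Q\in\mathcal M(G^+)\setminus\mathcal M(G)$. On fixed, enlarged finite state spaces there are $P_\varepsilon\in\mathcal M(G^+)\setminus\mathcal M(G)$ with $P_\varepsilon\to P$ as $\varepsilon\to0$.*

*Proof.* Let $D_1,\dots,D_n$ be the distinct maximal sets among the descendant sets of the sources of $G$. They cover $\mathcal O$. For each $i$, let one source with descendant set $D_i$ carry an extra independent bit $F_i$, equal to one with probability $\varepsilon\in(0,1)$. Every member of $D_i$ records $F_i$ as part of its value, reading it from that source or from a parent.

The sources also carry independent inputs for models of $P$ and $Q$. The remaining part of the value of $v$ follows the mechanism for $P$ if all bits recorded by $v$ are zero. It follows the mechanism for $Q$ if they are all one, and it is blank otherwise. A parent records a nonempty subset of its child's bits, so the required parent values are available. This defines $P_\varepsilon\in\mathcal M(G^+)$. Identifying the states whose bits are all zero with the original states, we have $P_\varepsilon\to P$.

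Suppose $P_\varepsilon\in\mathcal M(G)$, with any choice of mechanisms. The bit $F_i$ can be read from each member of $D_i$. Changing a source therefore leaves $F_i$ unchanged unless that source is an ancestor of all of $D_i$. By maximality, $F_i$ is a function of the group of sources whose descendant set is exactly $D_i$.

These groups are disjoint. After conditioning on $F_1=\cdots=F_n=1$, the groups and the remaining sources are therefore still mutually independent. By (P2), each group can be carried by a single source of $G$. The conditional distribution is $Q$, so $Q\in\mathcal M(G)$, a contradiction. □

Now let $\mathcal G$ be the finite set of proper graphs that have pattern $I$, cause set $\mathcal C$ and the edge $x\to y$. It is nonempty by Lemma 1(b). Let $\mathcal G_0$ be its unconfounded members. Since R2 fails, every proper graph with pattern $I$, cause set $\mathcal C$ and an admissible set belongs to $\mathcal G_0$.

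Choose $P\in\bigcup_{G\in\mathcal G}\mathcal M(G)$ that lies in as few of the models $\mathcal M(H)$, $H\in\mathcal G_0$, as possible. Suppose it lies in one, say $\mathcal M(H)$, and extend $H$ to a full graph $G$. By R3 and Lemma 2, $G$ is not closed.

Lemmas 3 and 4 give distributions $P_\varepsilon\in\mathcal M(G^+)$ outside $\mathcal M(G)\supseteq\mathcal M(H)$. By Lemma 1(c) and (d), each is generated by a member of $\mathcal G$. For small $\varepsilon$, compactness keeps $P_\varepsilon$ outside every model that excluded $P$. This contradicts the choice of $P$.

So $P$ is generated by a member of $\mathcal G$ and by no member of $\mathcal G_0$. Give every variable at least two states, and parametrize the generating graph by conditional probability tables. By (F3), all nearby parameters also give distributions outside the models of $\mathcal G_0$. By (F4), almost all of them are faithful.

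For the last claim of the theorem, repeat the argument without restricting the cause set in $\mathcal G$. □

### Proof of Theorem 3

Add $x\to y$ to the given explanation and extend it to a full graph $G$. By Lemma 2, $G$ is closed. If $G$ is unconfounded, Lemma 1(c) finishes the proof. Otherwise, the children of $R$ outside $S$ form the set $N'=N\cup\{y\}$.

Construct $H$ from $G$ in three steps. Remove the members of $N'$ from all sources in $R$. Add one new source with children $N'$. Add all edges from $\bar S$ to $N'$. Since $\bar S\subseteq\mathrm{An}(b)$ for every $b\in N'$, ancestry among observed variables is unchanged. The graph $H$ is relaxed and unconfounded.

*The graph $H$ generates $P$.* Generate $T$ as before. Using $\bar S$ and the new source, all members of $N'$ compute the same draw $\tilde R$ from the law of $R$ given $\bar S$. They use it in place of $R$. By (F5), $(T,R',\tilde R)$ has the same law as $(T,R',R)$, so the observed distribution is unchanged.

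*The graph $H$ has pattern $I$.* Let $A$ be ancestral. If $A$ does not meet $N'$, nothing changes on $A$. Otherwise $\bar S\subseteq A$, and the district $\Delta$ of $x$ in $A$, taken in $G$, contains $S$ and $N'\cap A$.

In $H$ this district splits into $S$ and $\Delta\setminus S$, the latter being held together by the new source. The clique of $\Delta\setminus S$ in $H$ is exactly the old clique $\bar\Delta$, and it contains the clique of $S$. The other districts and their parents are unchanged. Hence $m(A)$ is unchanged, and (F1) applies.

Lemma 1(c) turns $H$ into the required explanation. □

### Proof of Theorem 4

Put $M=E[g(b,\mathcal Z)\mid R,\mathcal C]$. The variable $x$ is a function of $(R,\mathcal C)$. Since the graph is unconfounded, $y$ is a function of $(T,R')$. So (F5) gives $E[y\mid R,\mathcal C]=\mu$, and Jensen's inequality gives

$$E|\mu-M|\le E|y-g(b,\mathcal Z)|.$$

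Let $R_b$ be the members of $R$ that are d-connected to $b$ given $\mathcal Z$, and put $R_0=R\setminus R_b$. Two open walks that meet at a source join into an open walk. Since $b$ is d-separated from $w$ and $R_0$, it follows that

$$(b,R_b)\perp(w,R_0)\mid\mathcal Z.$$

As $\mathcal C$ is $\mathcal Z$ or $\mathcal Z\cup\{w\}$, we obtain $M=E[g\mid R_b,\mathcal Z]$, and hence $M\perp w\mid\mathcal Z$. Therefore $E[h\,\varphi(M)]=0$, and

$$E[h\,\varphi(\mu)]=E\big[h\,(\varphi(\mu)-\varphi(M))\big]\le E|\mu-M|.\qquad\square$$

### Proof of Theorem 5

(a) Start from the parameters of Section 6 with $\eta<1/6$. For nearby parameters put $q=P(w=1)$ and $h=(w-q)/\max(q,1-q)$. Both sides of (1) vary continuously; this holds at null cells too, because $\mu$ is bounded. So both violations persist on an open set of parameters, almost all of which are faithful by (F4). For those, Theorem 4 excludes an admissible set under both possible cause sets.

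(b) Take an explanation $G$, and add $x\to y$ by Lemma 1(b). If R3 fails, use Theorem 3. Otherwise $\{a,a',s\}=\mathcal W\cup\{x\}$ and $\mathcal Z=\emptyset$. By (i) and (ii), $s$ is dependent on each of $a$ and $a'$, both marginally and given the other.

We claim that no statement $v\perp y\mid\mathcal Z'$ holds. If one did, Lemma 1(a) would give $v\in\mathcal W$ and $v\perp\{x,y\}\mid\mathcal Z_0$ for some $\mathcal Z_0\subseteq\mathcal W\setminus\{v\}$. This is impossible if $s=x$ or $v=s$.

In the remaining case $\{a,a'\}=\{x,v\}$. Then (ii) excludes $\mathcal Z_0=\{s\}$. The choice $\mathcal Z_0=\emptyset$ is excluded because $v\not\perp s$ and $s\in\mathrm{An}(y)$. This proves the claim.

Now keep the model on $\mathcal W\cup\{x\}$, make all these variables parents of $y$, and generate $y$ from $P(y\mid x,\mathcal W)$ using only a private source. By (F2) the pattern is unchanged, and $\mathcal W$ is admissible. □
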